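\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\def\R{\mathbb R}\def\N{\mathbb N}\def\P{\mathbb P}\def\Q{\mathbb Q}
\def\L{\mathbb L}\def\F{\mathbb F}\def\X{\mathbb X}
\def\Ac{\mathcal A}\def\Cc{\mathcal C}\def\Dc{\mathcal D}\def\Hc{\mathcal H}
\def\Kc{\mathcal K}\def\Mc{\mathcal M}\def\Rc{\mathcal R}\def\Uc{\mathcal U}
\def\Sbf{\mathbf S}\def\Ibf{\mathbf I}\def\Tbf{\mathbf T}
\def\med{\mathfrak m}\def\eps{\varepsilon}
\DeclareMathOperator{\ri}{ri}\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}\DeclareMathOperator{\conv}{conv}
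\DeclareMathOperator{\aff}{aff}\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Quasi-sure duality for multi-dimensional martingale optimal transport without bounds on the cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De March \cite{DM} proved quasi-sure duality and dual attainment for martingale optimal transport in $\R^d$ with a nonnegative upper semianalytic cost. We remove the lower bound on the cost, the quasi-sure inequality being relative to the couplings of finite cost. For every real-valued universally measurable cost, there is no duality gap and the dual problem is attained by Borel functions. This holds for all marginals in dimensions $1$ and $2$, and in every dimension if the target measure has no singular continuous part. No axiom beyond ZFC is used. The result is new already on the line, where the polar sets turn out to be the usual ones. Assuming the existence of medial limits, as \cite{DM} does for general marginals, we obtain duality and attainment for all marginals on any separable Banach space and all upper semianalytic costs with values in $[-\infty,\infty]$.

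\medskip\noindent{\bf Key words.} Martingale optimal transport, duality, unbounded cost, convex paving, medial limit.
\end{abstract}

\section{Introduction}

Martingale optimal transport consists in maximizing the expectation of a cost $c(X,Y)$ over the set $\Mc(\mu,\nu)$ of laws of one-step martingales with marginals $\mu$ and $\nu$. It goes back to Beiglb\"ock, Henry-Labord\`ere \& Penkner \cite{BHP} and, in continuous time, to Galichon, Henry-Labord\`ere \& Touzi \cite{GHT}. The dual problem asks for the cheapest semi-static portfolio $\varphi(X)+\psi(Y)+h(X)\cdot(Y-X)$ that dominates $c$.

On the line, Beiglb\"ock, Nutz \& Touzi \cite{BNT} proved that the two values agree and that the dual problem has a solution, for every upper semianalytic $c\ge0$. For this, domination is only required quasi-surely, and the price is extended to some non-integrable pairs $(\varphi,\psi)$. De March \cite[Theorem 3.2]{DM} obtained the same statement in $\R^d$, using the irreducible paving of De March \& Touzi \cite{DT}; see also Ghoussoub, Kim \& Lim \cite{GKL} and Ob{\l}\'oj \& Siorpaes \cite{OS}. His theorem needs an assumption, which holds if $d\le2$, if $d=3$ and $\nu$ is absolutely continuous, or if medial limits exist.

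Both results need $c$ to be bounded from below, up to an integrable portfolio. The bound places $\psi$ above a convex function, the moderator, from which all compactness is drawn. It excludes singular costs such as $\log|y-x|\mathbf 1_{x\ne y}$, the minimization of costs that grow faster than the moments of the marginals allow, and constraints on the support. It cannot simply be dropped, as shown by an example in \cite[Section 8]{BNT}. The recent attainment theorem of Che, Lim \& Sun \cite{CLS}, for prescribed one-dimensional marginals, also assumes an integrable bound. In classical transport, by contrast, Beiglb\"ock \& Schachermayer \cite{BS} obtained Borel dual optimizers for the minimization of any finite nonnegative Borel cost. For costs with infinite values, Beiglb\"ock, L\'eonard \& Schachermayer \cite[Theorem 2.2]{BLS} obtained a generalized optimizer relative to one fixed coupling.

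We prove quasi-sure duality and attainment with no bound on the cost. Theorem \ref{thm:main} gives Borel optimizers, in ZFC, for all real-valued universally measurable costs. It covers absolutely continuous targets in every dimension. Theorem \ref{thm:medial} uses medial limits, and allows arbitrary marginals, the value $-\infty$, and infinite dimension.

Convex moderators are no longer available, and three arguments take their place. A separability argument reduces the dual problem to a single coupling. The couplings of finite cost define their own convex paving, whose boundaries we control through convex functions with values in a non-archimedean field. Finally, for Theorem \ref{thm:medial}, Choquet's argument is applied to sets of couplings instead of cost functions.

Section \ref{sec:dual} sets up the dual problem, Section \ref{sec:main} states the results, and Section \ref{sec:ex} gives two examples. The proofs are in Section \ref{sec:proofs}, apart from the geometric argument for absolutely continuous targets, which is in Section \ref{sec:verif}.

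\medskip\noindent{\bf Notation}\quad The state space $\X$ is a separable Banach space in Theorem \ref{thm:medial} and in Subsections \ref{ss:prelim}, \ref{ss:form}, \ref{ss:compact} and \ref{ss:medial}. Everywhere else $\X=\R^d$. The coordinates of $\Omega:=\X\times\X$ are $X$ and $Y$, and $\Gamma_x$ is the section at $x$ of $\Gamma\subset\Omega$. We write $\P[f]$ for an integral, $\P_x$ for the law of $Y$ given $X=x$, and $\L^0$ for spaces of classes of measurable functions with convergence in measure.

A \emph{triple} $(\varphi,\psi,h)$ consists of two real functions on $\X$ and a map $h$ from $\X$ to the linear forms on $\X$. No measurability or continuity is implied. Its \emph{payoff} is
\[\varphi\oplus\psi+h^\otimes:=\varphi(X)+\psi(Y)+h(X)\cdot(Y-X).\]
For $A\subset\R^d$, we denote by $\ri A$ its relative interior, by $\partial A$ its boundary in $\R^d$, and by $|A|$ its Lebesgue measure. The Lebesgue measure on $\aff A$ is $\lambda_A$, a unit mass if $A$ is a point. Closed convex sets carry the Wijsman topology. Measurable selections come from the Jankov--von Neumann theorem \cite[18.1]{Kec}, and are made Borel by a change on a null set.

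\section{The relaxed dual problem}\label{sec:dual}

\subsection{Preliminaries}\label{ss:prelim}

Let $\mu,\nu$ be probability measures on $\X$ with finite first moments. The set $\Mc(\mu,\nu)$ consists of their couplings $\P$ with $\P[Y|X]=X$. For a universally measurable $c:\Omega\to[-\infty,\infty]$, put
\[\Mc_c:=\{\P\in\Mc(\mu,\nu):\P[c^-]<\infty\},\qquad \Sbf_{\mu,\nu}(c):=\sup_{\P\in\Mc_c}\P[c].\]
\emph{We always assume that $\Mc_c\neq\emptyset$.} A set is $\Mc_c$-polar if it is null for all $\P\in\Mc_c$, and a property holds $\Mc_c$-q.s.\ if it holds outside such a set. For $c\ge0$ we have $\Mc_c=\Mc(\mu,\nu)$, and these are the notions of \cite{DM}.

Write $\Q\lesssim\P$ if $\Q\le k\P$ for some constant $k$. A mixture with rapidly decreasing weights shows that
\begin{equation}\label{eq:directed}
\text{every sequence in $\Mc_c$ has an upper bound in $\Mc_c$ for $\lesssim$.}
\end{equation}
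Two finitely supported nonnegative measures $\alpha,\alpha'$ on $\Omega$ are \emph{competitors} if they have the same marginals and $\alpha[\mathbf 1_{X=x}Y]=\alpha'[\mathbf 1_{X=x}Y]$ for all $x$.

\subsection{The convex paving of a cost}

Let $K_\P(x):=\cl\conv\supp\P_x$. We call $\P\in\Mc_c$ \emph{maximal} if $K_\Q(X)\subset K_\P(X)$, $\mu$-a.s., for every $\Q\in\Mc_c$. Maximal couplings exist. Indeed, for $(q_j)$ dense in $\R^d$, the functional $\sum_j2^{-j}\mu[1\wedge\dist(q_j,K_\P(X))]$ is nonincreasing for $\lesssim$. It has a minimizer $\P$ by \eqref{eq:directed}, and comparison with $(\P+\Q)/2$ shows that $\P$ is maximal. An upper bound of a maximal coupling is maximal.

We fix a Borel version $K$ of $K_\P$ for maximal $\P$, and set $I_c:=\ri K$. Then $X\in I_c(X)$, $\mu$-a.s., and $Y\in K(X)$, $\Mc_c$-q.s. For $c\ge0$, $I_c$ is the irreducible paving of \cite{DT}.

\begin{Assumption}\label{ass}
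One of the following holds:

\noindent{\rm(a)} $d\le2$;

\noindent{\rm(b)} $K(X)$ takes countably many values, $\mu$-a.s.;

\noindent{\rm(c)} $\Mc_c$-q.s., $Y$ belongs to $I_c(X)$ or is an atom of $\nu$.
\end{Assumption}

\subsection{Problem formulation}\label{ss:form}

Let $\Hc$ be the space of payoffs $\xi=\varphi\oplus\psi+h^\otimes$ in which $\varphi,\psi$ are bounded and continuous, and $h$ is a bounded continuous map into a finite-dimensional subspace of $\X^*$. Their price is $\pi(\xi):=\mu[\varphi]+\nu[\psi]$, which equals $\P[\xi]$ for all $\P\in\Mc(\mu,\nu)$. We extend the price by approximation, in the mode of convergence that appears in \cite[Theorem 2.2]{BLS}.

\begin{Definition}
The price $\bar\pi(\theta)$ of the payoff $\theta$ of a triple is the infimum of all $a\in\R$ with the following property: for each $\P\in\Mc_c$ there is a sequence $(\xi_n)\subset\Hc$ such that
\[\pi(\xi_n)\le a,\qquad \xi_n\to\theta\quad\P\text{-a.s.},\qquad \P[(\theta-\xi_n)^+]\to0.\]
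\end{Definition}

Here $\inf\emptyset=\infty$. A payoff of finite price is $\P$-measurable and satisfies $\P[\theta]\le\bar\pi(\theta)$, for every $\P\in\Mc_c$. If $\X=\R^d$, $\varphi\in\L^1(\mu)$, $\psi\in\L^1(\nu)$ and $h$ is bounded and Borel, approximation in $\L^1$ gives $\bar\pi(\theta)=\mu[\varphi]+\nu[\psi]$. The dual problem is
\[\Ibf^{qs}_{\mu,\nu}(c):=\inf\big\{\bar\pi(\varphi\oplus\psi+h^\otimes):\ \varphi\oplus\psi+h^\otimes\ge c,\ \Mc_c\text{-q.s.}\big\},\]
and weak duality follows from the definitions:
\begin{equation}\label{eq:weak}
\Sbf_{\mu,\nu}(c)\le\Ibf^{qs}_{\mu,\nu}(c).
\end{equation}

\section{Main results}\label{sec:main}

\subsection{Duality and attainability}

\begin{Theorem}\label{thm:main}
Let $c:\R^d\times\R^d\to(-\infty,\infty]$ be universally measurable. Suppose that $d\le2$, or that $\nu$ has no singular continuous part, or more generally that Assumption \ref{ass} holds. Then

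\noindent{\rm(i)} $\Sbf_{\mu,\nu}(c)=\Ibf^{qs}_{\mu,\nu}(c)$;

\noindent{\rm(ii)} if this value is finite, the dual problem is attained by a triple of Borel functions.
\end{Theorem}

Medial limits are recalled in Subsection \ref{ss:medial}. They exist under the continuum hypothesis.

\begin{Theorem}\label{thm:medial}
Suppose that a medial limit exists. Let $\X$ be a separable Banach space and $c:\Omega\to[-\infty,\infty]$ be upper semianalytic. Then $\Sbf_{\mu,\nu}(c)=\Ibf^{qs}_{\mu,\nu}(c)$, and the dual problem is attained if this value is finite.
\end{Theorem}

The proofs are in Subsections \ref{ss:duality} and \ref{ss:medial}. For an optimal payoff $\theta$, we have $\bar\pi(\theta)=\sup_{\P\in\Mc_c}\P[\theta]$, and every optimal coupling is concentrated on $\{\theta=c\}$. The dual objective of \cite{DM} is the same supremum. Even for convex $\psi$, the expectation of a payoff may depend on the coupling when $d\ge2$, by Beiglb\"ock, Hasenbichler \& Pammer \cite[Lemma 1.4]{BHaP}.

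\subsection{On Assumption \ref{ass}}

\begin{Theorem}\label{thm:boundary}
Let $c>-\infty$, and let $\nu$ be the sum of an absolutely continuous measure and a purely atomic one. Then Assumption \ref{ass} {\rm(c)} holds, in every dimension.
\end{Theorem}

This is proved in Section \ref{sec:verif}. Condition (b) holds if $\mu$ is purely atomic. For $c>-\infty$, it also holds if $\dim K_\P(X)=d$, $\mu$-a.s., for some $\P\in\Mc_c$, by Lemma \ref{lem:gamma} below.

\subsection{Structure of polar sets}

\begin{Proposition}\label{prop:polar}
Let $c>-\infty$, and let $N\subset\Omega$ be Borel.

\noindent{\rm(i)} If $d=1$, then $N$ is $\Mc_c$-polar if and only if it is $\Mc(\mu,\nu)$-polar.

\noindent{\rm(ii)} If $\nu$ is absolutely continuous, then $N$ is $\Mc_c$-polar if and only if
\[N\subset\{X\in N_\mu\}\cup\{Y\in N_\nu\}\cup\{Y\notin I_c(X)\}\]
for a $\mu$-null set $N_\mu$ and a $\nu$-null set $N_\nu$.
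\end{Proposition}

The proof of (i) shows that every martingale coupling is absolutely continuous with respect to an element of $\Mc_c$. On the line, the optimizer of Theorem \ref{thm:main} therefore dominates $c$ quasi-surely in the original sense of \cite{BNT}.

\subsection{Convex moderators}

For nonnegative costs, our Borel optimizers automatically come with a moderator, and their price is given by the formula of \cite{DM}. Write $\Tbf_pf:=f(Y)-f(X)-p^\otimes$.

\begin{Proposition}\label{prop:mod}
Let $c\ge0$, and let $(\varphi,\psi,h)$ be a Borel triple whose payoff dominates $c$ quasi-surely and has price $\Sbf_{\mu,\nu}(c)<\infty$. Then there are universally measurable $f:\R^d\to\R$ and $p:\R^d\to\R^d$ such that $f$ is convex on $I_c(x)$ for $\mu$-a.e.\ $x$, $\Tbf_pf\ge0$ quasi-surely, $\varphi+f\in\L^1_+(\mu)$, $\psi-f\in\L^1_+(\nu)$, and
\[\Sbf_{\mu,\nu}(c)=\mu[\varphi+f]+\nu[\psi-f]+\Sbf_{\mu,\nu}(\Tbf_pf).\]
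\end{Proposition}

We do not discuss whether $\Tbf_pf$ lies in the class $\widetilde{\mathcal T}(\mu,\nu)$ of \cite{DM}, and we make no claim about moderators in Theorem \ref{thm:medial}. Both propositions are proved in Subsection \ref{ss:polar}.

\section{Examples}\label{sec:ex}

\subsection{Convex moderators need a lower bound}

\begin{Example}
Let $\mu[\{k\}]$ be proportional to $k^{-3}$ for integers $k\ge1$. Under $\P_0$, let $X\sim\mu$ and let $Y-X$ be independent of $X$ and uniform on $\{-1,0,1\}$. Let $\nu$ be the law of $Y$, and $c:=-(Y-X)^2$. We have
\[(y-x)^2=\int_\R\big(|y-a|-|x-a|-{\rm sgn}(x-a)(y-x)\big)\,da,\]
with a nonnegative integrand. Hence $\P[c]$ is the same for all $\P\in\Mc(\mu,\nu)$, and $\P_0$ is optimal. An optimal payoff must equal $c$, $\P_0$-a.s. This forces $\psi(k+1)-2\psi(k)+\psi(k-1)=-2$ for $k\ge1$, so no finite convex function on $[0,\infty)$ lies below $\psi$, $\nu$-a.s. The dual class of \cite{BNT,DM} must therefore be enlarged.
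\end{Example}

\subsection{Measurable optimizers need $c>-\infty$}

\begin{Example}
We adapt the irrational rotation examples of classical transport, due to Ambrosio and Pratelli and developed in \cite{BLS}. Let $\tau$ be an irrational rotation of $[0,1)$, let $\mu(dx):=\kappa(1+x)^{-1}dx$ on $[0,1)$ with $\kappa:=1/\log2$, and let $w:=\mathbf 1_{[0,1/2)}-\mathbf 1_{[1/2,1)}$. Put
\[c(x,2+x):=(3+x)w(x),\qquad c(x,2+\tau x):=0,\qquad c(x,-1):=0\]
for $x\in[0,1)$, and $c:=-\infty$ elsewhere. The martingale kernels on $\{c>-\infty\}$ are indexed by functions $a:[0,1)\to[0,1]$. They give the masses
\[a(x)\frac{1+x}{3+x}\qquad\text{and}\qquad(1-a(x))\frac{1+x}{3+\tau x}\]
to $2+x$ and $2+\tau x$, and the rest to $-1$. The law of $Y$ has density $\kappa(a(s)+1-a(\tau^{-1}s))/(3+s)$ at $2+s$. Let $\nu$ be this law for $a=1/2$. By ergodicity, $\Mc_c$ corresponds to the constant functions $a$, so $\Sbf_{\mu,\nu}(c)=0$.

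A superhedging payoff of price $0$ equals $c$ a.s.\ under the coupling with $a=1/2$. Then $u(x):=(\psi(2+x)-\psi(-1))/(3+x)$ satisfies $u-u\circ\tau=w$ a.e., whence $e^{i\pi u}\circ\tau=-e^{i\pi u}$. As $-1$ is not an eigenvalue of $\tau$, the function $\psi$ is not $\nu$-measurable. So Theorem \ref{thm:main} (ii) does not extend to the value $-\infty$, and the triple in Theorem \ref{thm:medial} cannot be taken measurable, even for $d=1$.
\end{Example}

\section{Proof of the main results}\label{sec:proofs}

By \eqref{eq:weak}, Theorems \ref{thm:main} and \ref{thm:medial} only need a proof when $S:=\Sbf_{\mu,\nu}(c)$ is finite. We assume this in Subsections \ref{ss:compact}, \ref{ss:duality} and \ref{ss:medial}. Then $c\in\L^1(\P)$ for all $\P\in\Mc_c$.

\subsection{Duality on compact sets of couplings}\label{ss:compact}

Let $T$ be the last coordinate of $\Omega\times\R$. Let $\Ac$ be the set of probability measures $\Q$ on $\Omega\times\R$ with finite first moment, with $\Omega$-marginal in $\Mc(\mu,\nu)$, and with $T\le c$, $\Q$-a.s. We give $\Ac$ the $1$-Wasserstein topology, which is generated by the continuous functions of linear growth. The $\Omega$-marginal of $\Q\in\Ac$ lies in $\Mc_c$, so $\Q[T]\le S$. Conversely, the law $\P^c$ of $(X,Y,c)$ under $\P\in\Mc_c$ lies in $\Ac$. Put $\Hc_S:=\{\xi\in\Hc:\pi(\xi)=S\}$.

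\begin{Lemma}\label{lem:minimax}
For every nonempty compact $\Ac_0\subset\Ac$ and $\eps>0$, there is $\xi\in\Hc_S$ with $\Q[(T-\xi)^+]<\eps$ for all $\Q\in\Ac_0$.
\end{Lemma}

\begin{proof}
The mixtures $\int\Q\,\lambda(d\Q)$, with $\lambda$ a probability on $\Ac_0$, form a compact convex subset of $\Ac$. Let $\Rc$ be the set of nonnegative measures that lie below such a mixture. It is convex, weakly closed and tight, with uniformly integrable first moments. It is thus compact for the topology generated by the continuous functions of linear growth.

For $R\in\Rc$, we have $\inf_{\xi\in\Hc_S}R[T-\xi]=-\infty$ unless $R$ vanishes on the kernel of $\pi$. In that case $R[\xi]=R[1]\pi(\xi)$ on $\Hc$. Then $R$ is a nonnegative multiple of an element of $\Ac$, and $R[T-\xi]\le0$ on $\Hc_S$. The minimax theorem \cite{Fan} gives
\[\inf_{\xi\in\Hc_S}\sup_{\Q\in\Ac_0}\Q[(T-\xi)^+]\le\inf_{\xi\in\Hc_S}\max_{R\in\Rc}R[T-\xi]=\max_{R\in\Rc}\inf_{\xi\in\Hc_S}R[T-\xi]\le0.\qedhere\]
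\end{proof}

For $\Q\in\Ac$ and $\eps\ge0$, let $C_\eps(\Q)$ be the set of limits in $\Q$-probability of sequences $(\xi_n)\subset\Hc_S$ with $\limsup_n\Q[(T-\xi_n)^+]\le\eps$. It is convex. By a diagonal argument, it is closed in probability and equals $\bigcap_{\eps'>\eps}C_{\eps'}(\Q)$. It is bounded in $\L^1(\Q)$ by Fatou's lemma, because
\begin{equation}\label{eq:L1}
\Q[|\xi-T|]=S-\Q[T]+2\Q[(T-\xi)^+],\qquad\xi\in\Hc_S.
\end{equation}
For $\P\in\Mc_c$, we regard $C(\P):=C_0(\P^c)$ as a subset of $\L^0(\P)$. If $\Q\lesssim\P$ in $\Mc_c$, every element of $C(\P)$ belongs to $C(\Q)$.

\begin{Lemma}\label{lem:C}
The set $C(\P)$ is nonempty for each $\P\in\Mc_c$. If the payoff $\theta$ of a triple belongs to $C(\P)$ for all $\P\in\Mc_c$, then $\theta\ge c$, $\Mc_c$-q.s., and $\bar\pi(\theta)=S$.
\end{Lemma}

\begin{proof}
Lemma \ref{lem:minimax} gives $\xi_n\in\Hc_S$ with $\P[(c-\xi_n)^+]\to0$. By \eqref{eq:L1} and Koml\'os' theorem, the Ces\`aro means of a subsequence converge a.s., and the limit is in $C(\P)$.

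For the second claim, fix $\P$ and take $\xi_n\in\Hc_S$ with $\xi_n\to\theta$ a.s.\ and $\P[(c-\xi_n)^+]\to0$. Then $\theta\ge c$ a.s.\ and $\theta\in\L^1(\P)$. The sequence $(\theta-\xi_n)^+\le\theta-c+(c-\xi_n)^+$ is uniformly integrable, so it tends to $0$ in $\L^1(\P)$. Hence $\bar\pi(\theta)\le S$, and \eqref{eq:weak} gives equality.
\end{proof}

\subsection{Competitors and components}\label{ss:comp}

In this subsection $c>-\infty$. We adapt the variational argument of Beiglb\"ock \& Juillet \cite{BJ}, with weights that keep the cost finite. We shall use the following consequence of Kellerer's duality theorem \cite[Proposition 2.1]{BGMS}.

\medskip\noindent(K)\quad\emph{Let $M$ be a Borel subset of a finite product of Polish probability spaces. If $M$ is null for every coupling, there are null sets $N_i$ of the factors such that every $z\in M$ has $z_i\in N_i$ for some $i$.}

\medskip For $n\ge2$, let $Z_n$ be the set of $z=(z_i)_{i\le n}=((x_i,y_i))_{i\le n}\in\Omega^n$ such that some probability on $\{z_1,\dots,z_n\}$ has a competitor charging $(x_1,y_2)$. This set is semialgebraic, hence Borel. For $\Gamma\subset\Omega$, let
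\[\Gamma^*:=\bigcup_{n\ge2}\{(x_1,y_2):z\in Z_n\cap\Gamma^n\}\supset\Gamma\]
be the set of points charged by competitors of finitely supported measures on $\Gamma$.

\begin{Lemma}\label{lem:swap}
Let $\P\in\Mc_c$, and let $\sigma$ be a finite measure on $Z_n$ whose $n$ marginals on $\Omega$ are absolutely continuous with respect to $\P$. Then the image of $\sigma$ by $z\mapsto(x_1,y_2)$ is absolutely continuous with respect to some element of $\Mc_c$.
\end{Lemma}

\begin{proof}
Select measurably a probability $\alpha_z$ and a competitor $\alpha'_z$ as in the definition of $Z_n$. Let $D$ be a finite Borel density, with respect to $\P$, of the sum of the marginals of $\sigma$. Put
\[w(z):=\Big(1+\sum_iD(z_i)+\sum_{i,j}c^-(x_i,y_j)\Big)^{-1}>0.\]
Then $\int w(z)\alpha_z\,\sigma(dz)\le\frac D{1+D}\P\le\P$. Therefore $\P':=\P+\int w(z)(\alpha'_z-\alpha_z)\,\sigma(dz)$ belongs to $\Mc(\mu,\nu)$, and $\P'[c^-]\le\P[c^-]+\sigma[Z_n]$. Finally $\P'\ge\int w(z)\alpha'_z\,\sigma(dz)$, and $\alpha'_z$ charges $(x_1,y_2)$.
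\end{proof}

\begin{Lemma}\label{lem:gamma}
Let $\P$ be maximal and let $N$ be a Borel $\Mc_c$-polar set. There is a Borel set $\Gamma$ with $\P[\Gamma]=1$ such that, for all $x,x'\in X(\Gamma)$:

\noindent{\rm(i)} $\Gamma^*\subset\{Y\in K(X)\}\setminus N$;

\noindent{\rm(ii)} $x\in I_c(x)=\ri\conv\Gamma_x$;

\noindent{\rm(iii)} if $I_c(x')$ meets $\conv\Gamma_x$, then $K(x')\subset K(x)$. In particular, $I_c(x)$ and $I_c(x')$ are equal or disjoint.
\end{Lemma}

\begin{proof}
The set $N':=N\cup\{Y\notin K(X)\}$ is polar. By Lemma \ref{lem:swap}, $\{z\in Z_n:(x_1,y_2)\in N'\}$ is null for every coupling of $n$ copies of $\P$. Applying (K) for every $n$, we get a Borel set $\Gamma$ of full measure satisfying (i). For $\mu$-a.e.\ $x$, the set $\Gamma_x\subset K(x)$ carries $\P_x$, so $\cl\conv\Gamma_x=K(x)$. Deleting a null set of $x$ gives (ii).

Let $z\in I_c(x')\cap\conv\Gamma_x$ and $y'\in\Gamma_{x'}$. By (ii), $z$ is the barycenter of a finitely supported probability $\rho'$ on $\Gamma_{x'}$ that charges $y'$. It is also the barycenter of a finitely supported probability $\rho$ on $\Gamma_x$. The measures
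\begin{equation}\label{eq:swap}
\delta_x\otimes\rho+\delta_{x'}\otimes\rho'\qquad\text{and}\qquad\delta_x\otimes\rho'+\delta_{x'}\otimes\rho
\end{equation}
are competitors. So $(x,y')\in\Gamma^*$ and $y'\in K(x)$, which proves (iii).
\end{proof}

\begin{Lemma}\label{lem:mix}
Let $\P$ be maximal. Let $U,U',V'$ be random vectors such that ${\rm Law}(U)\ll\mu$, ${\rm Law}(U',V')\ll\P$, and $K(U)=K(U')$ a.s. Then ${\rm Law}(U,V')$ is absolutely continuous with respect to some element of $\Mc_c$.
\end{Lemma}

\begin{proof}
Given $(U,U',V')$, draw independent samples $(V_i)$ from $\P_U$ and $(V_i')$ from $\P_{U'}$. Almost surely, both sequences have closed convex hull $K(U)$, and $U\in\ri K(U)$ and $V'\in K(U)$. Hence, for some random $n$, the point $U$ is the barycenter of a probability on $\{V_1,\dots,V_n\}$, and of a probability on $\{V',V_1',\dots,V_n'\}$ that charges $V'$. By \eqref{eq:swap},
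\[\big((U,V_1),(U',V'),(U,V_2),\dots,(U,V_n),(U',V_1'),\dots,(U',V_n')\big)\in Z_{2n+1}.\]
Each entry has a law $\ll\P$. For each fixed $n$, apply Lemma \ref{lem:swap} to the law of this vector restricted to $Z_{2n+1}$. Then use \eqref{eq:directed}.
\end{proof}

\subsection{Duality result}\label{ss:duality}

We first show that limits of payoffs are payoffs of Borel triples. Closedness results of this kind were proved by Nutz, Wiesel \& Zhao \cite{NWZ}, pointwise on the line, and almost surely for measures equivalent to a product. Here the paving provides the product structure.

Fix a maximal $\P$, and let $\eta$ be the law of $K(X)$. Let $\mu_k$ and $\nu_k$ be the laws of $X$ and $Y$ under $\P$, given $K(X)=k$. Put $R:=\int\mu_k\otimes\nu_k\,\eta(dk)$.

\begin{Lemma}\label{lem:closed}
Let $c>-\infty$ and let Assumption \ref{ass} hold. If $\xi_n=\varphi_n\oplus\psi_n+h_n^\otimes\in\Hc$ converges $(\P+R)$-a.e.\ to a finite Borel function $\theta$, then $\theta$ is $\P$-a.s.\ equal to the payoff of a Borel triple.
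\end{Lemma}

\begin{proof}
\underline{Step 1: one function on each component.} Take $\Gamma$ from Lemma \ref{lem:gamma} with $N=\emptyset$. By Fubini's theorem and measurable selection, there are a Borel set $\Kc\subset K(X(\Gamma))$ with $\eta[\Kc]=1$ and a Borel map $k\mapsto x_k$ such that $\xi_n(x_k,\cdot)$ converges $\nu_k$-a.s.\ for all $k\in\Kc$. Let $J_k$ be the set where this sequence has a finite limit. Let $\psi_k$ be the limit, extended by $0$ outside $J_k$; it is Borel in $(k,y)$.

For $\mu$-a.e.\ $x$, with $k=K(x)$, the affine functions $\xi_n(x,\cdot)-\xi_n(x_k,\cdot)$ converge $\P_x$-a.s. A sequence of affine functions converges on an affine subspace, and the limit is affine there. So $\theta(x,\cdot)-\psi_k$ is $\P_x$-a.s.\ equal to an affine function. It is thus enough to find a Borel $\psi$ such that
\begin{equation}\label{eq:glue}
\psi-\psi_k\text{ is $\nu_k$-a.s.\ equal to an affine function, for $\eta$-a.e.\ }k.
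\end{equation}
Indeed, the Borel set of $(x,a,b)$ such that $\theta(x,y)=a+\psi(y)+b\cdot(y-x)$ for $\P_x$-a.e.\ $y$ then has a nonempty section at $\mu$-a.e.\ $x$. A selection gives $(\varphi,h)$.

\underline{Step 2: gluing.} Extend the limit of convergent sequences to a linear form $\Lambda$ on $\R^\N$, and put $\bar\psi(y):=\Lambda((\psi_n(y))_n)$. This function may not be measurable. However, $\bar\psi-\psi_k$ agrees with an affine function on $J_k$, for every $k\in\Kc$. In particular $\bar\psi$ is Borel on each $J_k$. Note also that the sets $\ri k$, $k\in\Kc$, are disjoint. By the Lusin--Souslin theorem, their union is Borel and $k$ is a Borel function of $y\in\ri k$.

In case (b), take $\psi:=\bar\psi$ on the union of the $J_k$ with $\eta[\{k\}]>0$, and $\psi:=0$ elsewhere.

In case (c), let $A$ be the countable set of atoms of $\nu$. The condition ``$\psi_k+a=\bar\psi$ on $A\cap J_k$'' is Borel in $(k,a)$, and has an affine solution $a$ for every $k$. Select a solution $a_k$ measurably. Put $\psi:=\bar\psi$ on $A$, $\psi:=\psi_k+a_k$ on $(\ri k)\setminus A$, and $\psi:=0$ elsewhere. As $\nu_k$ is carried by $A\cup\ri k$ for $\eta$-a.e.\ $k$, we get \eqref{eq:glue}.

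In case (a), let $\Cc$ be the set of $k\in\Kc$ of dimension at least $1$ that are contained in a two-dimensional element of $\Kc$. This set is countable. Indeed, the two-dimensional elements have disjoint interiors, and the boundary of a planar convex set contains at most countably many disjoint open segments. Let $\Dc$ be the set of one-dimensional elements of $\Kc\setminus\Cc$. Put $\psi^0:=\bar\psi$ on $\bigcup_{k\in\Cc}J_k$ and $\psi^0:=0$ elsewhere. Each $k\in\Dc$ has at most two endpoints, so we may select measurably an affine $a_k$ with $\psi_k+a_k=\psi^0$ at these points. Put $\psi:=\psi_k+a_k$ on $\ri k$ for $k\in\Dc$, and $\psi:=\psi^0$ elsewhere.

Suppose that $(x,y)\in\Gamma$, $K(x)\in\Kc$, and $y\in\ri k'$ with $k'\in\Dc$. Then $k'\subset K(x)$ by Lemma \ref{lem:gamma} (iii). As $k'\notin\Cc$, the set $K(x)$ has dimension $1$, and so $K(x)=k'$. Thus, for $\eta$-a.e.\ $k$, the measure $\nu_k$ does not charge the union of the $\ri k'$ over $k'\in\Dc\setminus\{k\}$. This gives \eqref{eq:glue} for $k\in\Cc\cup\Dc$. The remaining $k$ are points, for which \eqref{eq:glue} is trivial.
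\end{proof}

The next observation takes the place of capacitability. It is the reason why $c$ need not be semianalytic.

\begin{Lemma}\label{lem:lind}
Let $D(\P)$, $\P\in\Mc_c$, be closed subsets of a separable metric space, with $D(\P)\subset D(\Q)$ whenever $\Q\lesssim\P$. Then there is a maximal $\P$ with $D(\P)\subset D(\Q)$ for all $\Q\in\Mc_c$.
\end{Lemma}

\begin{proof}
By the Lindel\"of property, the intersection of the family is the intersection of a countable subfamily. Add a maximal coupling to this subfamily and apply \eqref{eq:directed}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Theorem \ref{thm:boundary}, Assumption \ref{ass} holds in all the cases of the statement. Let $D(\P)$ be the set of triples in $\L^0(\mu)\times\L^0(\nu)\times\L^0(\mu;\R^d)$ whose payoff lies in $C(\P)$. The payoff is a continuous map from this separable space to $\L^0(\P)$, so $D(\P)$ is closed. Take $\P$ from Lemma \ref{lem:lind}. By Lemma \ref{lem:C}, it suffices to show that $D(\P)\ne\emptyset$.

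Draw $k$ from $\eta$, and then $(U,V)$ and $(U',V')$ independently from $\P[\,\cdot\,|K(X)=k]$. The law of $(U,V')$ is $R$. By Lemma \ref{lem:mix} and \eqref{eq:directed}, there is $\P'\in\Mc_c$ with $R\ll\P'$ and $\P\lesssim\P'$. Take $\theta\in C(\P')$. It is a $\P'$-a.s.\ limit of elements of $\Hc$, and it belongs to $C(\P)$. Lemma \ref{lem:closed} now gives an element of $D(\P)$.
\end{proof}

\subsection{Polar sets and moderators}\label{ss:polar}

\begin{proof}[Proof of Proposition \ref{prop:polar}]
Fix a maximal $\P$ and a set $\Gamma$ from Lemma \ref{lem:gamma}.

(i) The nondegenerate intervals $k\in K(X(\Gamma))$ have disjoint interiors, so there are countably many of them. If $a$ is an endpoint of one of them, then $|\cdot-a|$ is affine on $K(x)$ for all $x\in X(\Gamma)$. Hence it has the same integral under $\mu$ and $\nu$.

Let $\Q\in\Mc(\mu,\nu)$. By the equality case of Jensen's inequality, $\Q_x$ is carried by $(-\infty,a]$ or by $[a,\infty)$, for $\mu$-a.e.\ $x$. It follows that $\Q[X\in\inte k,Y\in\cdot\,]$ is carried by $k$ and agrees with $\nu$ on $\inte k$. Its mass and mean are fixed by $\mu$, and they determine the masses of the endpoints. So this measure does not depend on $\Q$.

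On the remaining event $\{K(X)=\{X\}\}$, the law of $Y$ under $\Q$ is then the same as under $\P$, where $Y=X$. Testing with $\sqrt{1+y^2}$ shows that $Y=X$ on this event, $\Q$-a.s. Thus $(K(X),Y)$ has the same law under $\P$ and $\Q$. Gluing gives $(U,V')\sim\Q$ and $(U',V')\sim\P$ with $K(U)=K(U')$. By Lemma \ref{lem:mix}, $\Q$ is absolutely continuous with respect to an element of $\Mc_c$.

(ii) Sufficiency follows from Theorem \ref{thm:boundary}. Suppose that no inclusion of the stated form holds. By (K), some coupling of $\mu$ and $\nu$ charges $N\cap\{Y\in I_c(X)\}$. Draw $(U,V')$ from this coupling conditioned on that set, and then $U'$ from $\P[X\in\cdot\,|Y=V']$. We have ${\rm Law}(U',V')\ll\P$ and $V'\in I_c(U)\cap I_c(U')$ a.s., so $K(U)=K(U')$ a.s. By Lemma \ref{lem:mix}, $N$ is not polar.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mod}]
Apply Lemma \ref{lem:lind} in $\L^0(\mu+\nu)\times\L^0(\mu;\R^d)$. We get a maximal $\P$ such that $\Tbf_pf\ge0$ holds quasi-surely as soon as it holds $\P$-a.s. Let $\theta$ be the payoff, and take $\Gamma$ from Lemma \ref{lem:gamma} with $N:=\{\theta<0\}$. For $x\in X(\Gamma)$, put $J(x):=\conv\Gamma^*_x$. Then $I_c(x)\subset J(x)\subset K(x)$.

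A finitely supported measure $\beta$ on $\Gamma^*$ lies below a competitor $\alpha'$ of some measure $\alpha$ on $\Gamma$. If $\beta'$ is a competitor of $\beta$, then $\alpha'-\beta+\beta'$ is a competitor of $\alpha$. Hence $(\Gamma^*)^*=\Gamma^*$, and \eqref{eq:swap} gives:
\begin{equation}\label{eq:face}
\text{a finitely supported probability on $\Gamma^*_x$ with barycenter in $J(x')$ is carried by $\Gamma^*_{x'}$.}
\end{equation}
Put $f(z):=\sup\{-\varphi(x)-h(x)\cdot(z-x):z\in J(x)\}$ on the union of the $J(x)$, and $f:=0$ elsewhere. The graph of $J$ is analytic, so $f$ is universally measurable. Clearly $f\ge-\varphi$ on $X(\Gamma)$. By \eqref{eq:face} for a Dirac mass, and because $\theta\ge0$ on $\Gamma^*$, we have $f\le\psi$ on $Y(\Gamma)$. By \eqref{eq:face} again, if $J(x')$ contains an inner point of a segment of $J(x)$, it contains the whole segment. So $f$ is convex on $J(x)$, and consequently finite there.

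Select a subgradient $p(x)$ of $f|_{J(x)}$ at $x$. This can be done measurably, since it is enough to test the subgradient inequality along Borel maps $z_j(x)$ that are dense in $I_c(x)$. Then $\Tbf_pf\ge0$ holds $\P$-a.s., hence quasi-surely. For $\Q\in\Mc(\mu,\nu)$, integrate
\[\theta=(\varphi+f)\oplus(\psi-f)+\Tbf_pf+(h+p)^\otimes\]
first against $\Q_x$ and then against $\mu$. This gives $\Q[\theta]=\mu[\varphi+f]+\nu[\psi-f]+\Q[\Tbf_pf]$, with nonnegative terms. It remains to take the supremum over $\Q$.
\end{proof}

\subsection{Medial limits}\label{ss:medial}

A medial limit, in the sense of Mokobodzki \cite{Mey}, is a positive linear form $\med$ on $\ell^\infty$ that extends the limit and has the following property. For every probability $\Q$ and uniformly bounded measurable $f_n$, the function $\med(f_n)$ is measurable for the completion of $\Q$, and $\Q[\med(f_n)]=\med(\Q[f_n])$. Medial limits were brought to superhedging by Nutz \cite{Nu}. The use of capacitability on a space of measures is borrowed from Mokobodzki's polarity theorem, see \cite[Chapter IX]{KL}.

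For a nonnegative sequence, put $\med(u_n):=\sup_N\med(u_n\wedge N)$. This is additive and positively homogeneous. So $\med(u_n^+)-\med(u_n^-)$ is linear on the space of sequences with $\med(|u_n|)<\infty$. We extend it to a linear form $\Lambda$ on $\R^\N$. The form $\Lambda$ ignores finitely many terms. Applied pointwise to the payoffs of a sequence of triples, it gives the payoff of the triple $(\Lambda(\varphi_n),\Lambda(\psi_n),\Lambda(h_n))$.

The next lemma is in the spirit of Bukhvalov \& Lozanovskii \cite{BL}. Its proof uses the classical subsequence splitting argument.

\begin{Lemma}\label{lem:med}
Let $\Q$ be a probability on a Polish space. Let $C\subset\L^1(\Q)$ be convex, bounded, and closed in probability. If $f_n\in C$ for all large $n$, then $\Lambda(f_n)\in C$.
\end{Lemma}

\begin{proof}
We may assume that $f_n\in C$ for all $n$. Let $M$ bound the norms in $C$, and let $\tau_N$ denote truncation at $\pm N$. As $\Q[\med(|f_n|)]\le M$, we have $f:=\Lambda(f_n)=\lim_N\med(\tau_Nf_n)$ a.s.\ and in $\L^1$. Let $G$ be the closure of $\{(\tau_Nf_n)_N:n\ge1\}$ in the product of the balls of radius $N$ of $\L^2(\Q)$, with their weak topologies. It is compact and metrizable.

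We claim that for $g\in G$, the sequence $(g_N)$ converges in $\L^1$ to some $g_\infty\in C$. Choose $u_k\in\{f_n:n\ge1\}$ such that, for every $N$, $\tau_Nu_k\to g_N$ weakly and $\Q[|u_k|\wedge N]$ has a limit $a_N$. Then $a_N\uparrow a\le M$. For $N'\le N$, we have $|\tau_Nu-\tau_{N'}u|=|u|\wedge N-|u|\wedge N'$, so $\|g_N-g_{N'}\|_1\le a_N-a_{N'}$. Thus $g_\infty$ exists.

Take a subsequence $(v_N)$ of $(u_k)$ with $\Q[|v_N|\wedge N]\le a+1/N$. For each $N'$,
\[\limsup_N\|\tau_Nv_N-\tau_{N'}v_N\|_1\le a-a_{N'}.\]
Hence $\tau_Nv_N\to g_\infty$ weakly in $\L^1$. By Mazur's lemma, convex combinations of $(\tau_{2^i}v_{2^i})_{i\ge j}$ converge to $g_\infty$ in $\L^1$ as $j\to\infty$. They agree with the same combinations of the $v_{2^i}$ outside a set of probability at most $2^{1-j}M$. The claim follows.

By the Riesz theorem, there is a probability $\lambda$ on $G$ with $\lambda[\Phi]=\med\big(\Phi((\tau_Nf_n)_N)\big)$ for all continuous $\Phi$. For bounded measurable $b$, dominated convergence gives
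\[\Q[bf]=\lim_N\int\Q[bg_N]\,\lambda(dg)=\int\Q[bg_\infty]\,\lambda(dg)\le\sup_{u\in C}\Q[bu].\]
As $C$ is convex and closed in $\L^1$, the Hahn--Banach theorem gives $f\in C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:medial}]
For $A\subset\Ac$, let $\gamma(A)$ be the infimum of all $\eps\ge0$ for which there is one triple whose payoff belongs to $C_\eps(\Q)$ for every $\Q\in A$. The function $\gamma$ is monotone.

Let $A_n\uparrow A$ with $a:=\sup_n\gamma(A_n)<\infty$. Choose payoffs $\theta_n$ that belong to $C_{a+1/n}(\Q)$ for all $\Q\in A_n$. By Lemma \ref{lem:med}, the payoff $\Lambda(\theta_n)$ belongs to $C_{a+1/k}(\Q)$ for all $k$ and all $\Q\in A$, hence to $C_a(\Q)$. So $\gamma$ is continuous along increasing sequences. Taking $A_n=A$ shows that the infimum defining $\gamma(A)$ is attained when finite. By Lemma \ref{lem:C}, it remains to prove that $\gamma(\Ac)=0$.

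The set $\{T\le c\}$ is analytic, and the probabilities carried by an analytic set form an analytic set \cite[29.26]{Kec}. So $\Ac$ is the image of $\N^\N$ by a continuous map $\Phi$. Suppose that $\gamma(\Ac)>\eps>0$. Continuity along increasing sequences gives, inductively, integers $n_1,n_2,\dots$ such that
\[\gamma(\Phi(E_k))>\eps\text{ for all $k$},\qquad E_k:=\{s\in\N^\N:s_i\le n_i\text{ for }i\le k\}.\]
The set $\Ac_0:=\Phi(\bigcap_kE_k)$ is compact. Take $\xi$ from Lemma \ref{lem:minimax}. Then $U:=\{\Q\in\Ac:\Q[(T-\xi)^+]<\eps\}$ is an open neighborhood of $\Ac_0$ with $\gamma(U)\le\eps$. Every sequence $s^k\in E_k$ has a cluster point in $\bigcap_kE_k$, so $U$ contains $\Phi(E_k)$ for some $k$. This is a contradiction.
\end{proof}

\section{Verification of Assumption \ref{ass}}\label{sec:verif}

Disjointness of the sets $I_c(x)$ is not enough for Theorem \ref{thm:boundary}: Larman \cite{La2} constructed disjoint segments in $\R^3$ whose endpoints have positive volume. The faces of a real convex function do have negligible relative boundaries, by Larman \cite{La1} and Caravenna \& Daneri \cite{CD}. We shall see that the sets $I_c(x)$ are flat pieces of one convex function with values in an ordered field, and we prove the statement needed for such functions. The passage to thin convex cells is reminiscent of the localization method of Lov\'asz \& Simonovits \cite{LS}.

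\subsection{Segments on nested convex bodies}

A convex body is a compact convex set with nonempty interior. Convergence of compact sets refers to the Hausdorff distance. We often use that the boundary of a convex set is Lebesgue-null.

\begin{Lemma}\label{lem:thin}
Let convex bodies $C_n$ converge to $C$, with $\dim C<d$. Let $B_n\subset C_n$ be Borel, with $|B_n|\ge\delta|C_n|$ for a fixed $\delta>0$. Then the compact set $B_\infty:=\bigcap_m\cl\bigcup_{n\ge m}B_n\subset C$ satisfies $\lambda_C[B_\infty]>0$.
\end{Lemma}

\begin{proof}
We may assume that $k:=\dim C\ge1$. Let $q$ be the orthogonal projection on $\aff C$. Let $s_n$ be the largest $(d-k)$-volume of a fiber of $C_n$, attained over $z_n$. By convexity, the fibers over $\frac12(z_n+qC_n)$ have volume at least $2^{k-d}s_n$. Thus
\[\delta2^{-d}s_n\lambda_C[qC_n]\le\delta|C_n|\le|B_n|\le s_n\lambda_C[\cl qB_n].\]
Now $\lambda_C[qC_n]\to\lambda_C[C]>0$, and $\cl qB_n$ is eventually contained in any neighborhood of $B_\infty$.
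\end{proof}

\begin{Lemma}\label{lem:nested}
Let $B\subset\R^d$ be compact with $|B|>0$, and let $\zeta:B\to\R^d$ be continuous. Let $(Q(y))_{y\in B}$ be a Borel family of convex bodies, totally ordered by inclusion, with $[y,\zeta(y)]\subset\partial Q(y)$. Then there are a compact convex set $C$ with $\dim C<d$ and a compact set $B'\subset B\cap\ri C$ such that $\lambda_C[B']>0$, $\zeta(B')\subset\aff C$, and $C\subset Q(y)$ for all $y\in B'$.
\end{Lemma}

\begin{proof}
Select measurably a closed half-space $H(y)\supset Q(y)$ whose boundary contains the midpoint of $[y,\zeta(y)]$. The face $F(y):=Q(y)\cap\partial H(y)$ contains the whole segment. By Lusin's theorem, we may shrink $B$ so that $Q$, $H$ and $F$ are continuous and $\dim F$ is constant. All the $Q(y)$ then lie in one ball $W$. The volume $v(y):=|Q(y)|$ is continuous and determines $Q(y)$.

Fix $n$, and split $B$ into the classes $\{i/n\le v<(i+1)/n\}$. For a class $E$ of positive measure, let $Q_E$ be the largest of the bodies $Q(y)$, $y\in\cl E$. No point of $E$ is interior to the convex set $\bigcap_{y\in E}H(y)$, so almost every point of $E$ is outside it. Hence there are $y_1,\dots,y_r\in E$, with $v(y_1)\ge\dots\ge v(y_r)$, such that the open complements of the $H(y_j)$ cover at least half of $E$ in measure. Define the convex cells
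\[C_{E,j}:=\Big(Q_E\cap\bigcap_{i<j}H(y_i)\Big)\setminus\inte H(y_j)\supset F(y_j).\]
They cover at least half of $E$, and have disjoint interiors. Cells of different classes also have disjoint interiors, because $\inte C_{E,j}$ misses $Q(y_j)$, which contains the cells of all lower classes.

Put $\delta:=|B|/(2|W|)$. By the pigeonhole principle, some cell $C_n=C_{E,j}$ satisfies $|B_n|\ge\delta|C_n|>0$, where $B_n:=E\cap C_n$. Call $y^n$ the corresponding point $y_j$. Along a subsequence, $y^n\to\bar y$ and $C_n\to C$. The corresponding bodies $Q_E$ converge to $Q(\bar y)$, since their volumes converge to $v(\bar y)$. The inclusions $F(y^n)\subset C_n\subset Q_E\setminus\inte H(y^n)$ then give $C=F(\bar y)$.

By Lemma \ref{lem:thin}, there is a compact $B'\subset B_\infty\cap\ri C$ with $\lambda_C[B']>0$. For $y\in B'$ we have $v(y)=v(\bar y)$, so $Q(y)=Q(\bar y)\supset C$. As $\partial H(y)$ passes through $y\in\ri C$, we get $C\subset F(y)$. These two sets have the same dimension, whence $\zeta(y)\in F(y)\subset\aff C$.
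\end{proof}

\subsection{Convex functions with values in an ordered field}

Let $\F$ be an ordered field containing $\R$. Convex and affine functions from $\R^d$ to $\F$ are defined as usual, with real convex combinations. For $e\ge0$ in $\F$, consider the real vector spaces
\[O(e):=\{u\in\F:|u|\le ne\text{ for some }n\in\N\},\qquad o(e):=\{u\in\F:n|u|\le e\text{ for all }n\in\N\}.\]

\begin{Proposition}\label{prop:flat}
Let $g:\R^d\to\F$ be convex, let $B\subset\R^d$ be compact with $|B|>0$, and let $\zeta:B\to\R^d$ be continuous. Suppose that $g$ is affine on $[y,\zeta(y)]$ for every $y\in B$. Then there are an affine subspace $L$ and a compact set $B'\subset B\cap L$ with
\begin{equation}\label{eq:reduce}
\lambda_L[B']>0,\qquad\zeta(B')\subset L,
\end{equation}
such that $g$ is affine on a convex neighborhood of $B'$ in $L$.
\end{Proposition}

\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. If $g$ is affine on an open ball that meets $B$ in positive measure, we take $L=\R^d$. So we assume that almost no point of $B$ has a neighborhood on which $g$ is affine. It suffices to obtain \eqref{eq:reduce} with $\dim L<d$, for the induction hypothesis then applies in $L$.

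\underline{Step 1: real rescalings of $g$.} The letter $\Delta$ stands for a $d$-simplex with rational vertices. Let $a_\Delta$ be the affine function that agrees with $g$ at the vertices, and let $b$ be the barycenter of $\Delta$. Put $G_\Delta:=g-a_\Delta$ and $e_\Delta:=-G_\Delta(b)\ge0$. For any affine $a$,
\begin{equation}\label{eq:defect}
e_\Delta=\big(\text{mean of $g-a$ over the vertices of $\Delta$}\big)-(g-a)(b).
\end{equation}
We have $G_\Delta\le0$ on $\Delta$. Given $z\in\R^d$, write $b=sz+(1-s)z'$ with $z'\in\Delta$ and $s\in(0,1)$. Convexity gives $G_\Delta(z)\ge-e_\Delta/s$. It follows that $D_\Delta:=\{G_\Delta\in O(e_\Delta)\}$ is convex and contains $\Delta$, and that $e_\Delta=0$ only if $g$ is affine on $\Delta$. For $e_\Delta>0$, define
\[f_\Delta(z):=\inf\{t\in\R:G_\Delta(z)\le te_\Delta\}\in(-\infty,\infty].\]
This function is convex, with domain $D_\Delta$. It is not affine on $\Delta$, being $0$ at the vertices and $-1$ at $b$. If $D_\Delta$ contains two points of a segment on which $g$ is affine, it contains the segment, and $f_\Delta$, when defined, is affine on it.

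\underline{Step 2: some $f_\Delta$ is not locally affine.} Suppose that, for some $\Delta$, the points of $B\cap\inte\Delta$ near which $f:=f_\Delta$ is not affine have positive measure. Choose a compact set $B_0$ of such points, with $|B_0|>0$, in the interior of a closed ball $W\subset\inte\Delta$. For small $\eps>0$, the map $\zeta'(y):=y+\eps(\zeta(y)-y)$ sends $B_0$ into $W$. We apply Lemma \ref{lem:nested} in $\R^{d+1}$ to the points $(y,f(y)+s)$, for $y\in B_0$ and $s\in[0,1]$. The second endpoints are $(\zeta'(y),f(\zeta'(y))+s)$, and the bodies are
\[Q_s:=\{(z,t):z\in W,\ f(z)+s\le t\le\max\nolimits_Wf+2\}.\]
The resulting set $C$ lies in some $Q_s$, and the nonnegative concave function $t-f(z)-s$ vanishes at a point of $\ri C$. So $C$ lies in the graph of $f+s$. Its projection on $\R^d$ is an affine copy of $C$ on which $f$ is affine. This projection has dimension less than $d$, because its relative interior meets $B_0$. Projecting the conclusion of Lemma \ref{lem:nested} gives \eqref{eq:reduce}.

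\underline{Step 3: a tree of convex sets.} Suppose now that Step 2 does not apply. Let $\Uc$ be the family of nonempty sets of the form $U=\inte\{f_\Delta=\ell\}$, with $\ell$ real and affine. This family is countable. Its members are convex, since $f_\Delta\ge\ell$. By Step 1, $y\in B\cap U$ implies $\zeta(y)\in\cl U$. For a.e.\ $y\in B$ and every $\Delta$ with $y\in\inte\Delta$, we have $e_\Delta>0$, and $y$ lies in a set $U(\Delta,y)\in\Uc$ associated with $f_\Delta$.

Two members of $\Uc$ are nested or disjoint. Indeed, $U=\inte\{g-a\in o(e)\}$ with $e=e_\Delta$ and $a=a_\Delta+e\ell$. If $U_1$ meets $U_2$ and $e_1\le e_2$, then the affine function $a_1-a_2$ has values in $o(e_2)$ on an open set, hence everywhere. So $U_1\subset U_2$.

Fix a closed ball $W$ containing $B\cup\zeta(B)$, and put
\[Q(y):=W\cap\bigcap\{\cl U:y\in U\in\Uc\}\supset[y,\zeta(y)].\]
This is a Borel family of compact convex sets. We claim that $[y,\zeta(y)]\subset\partial Q(y)$ for a.e.\ $y\in B$. Take $y$ for which the sets $U(\Delta,y)$ exist, and which lies on none of the boundaries $\partial D_\Delta$. If the claim fails at $y$, the midpoint $m$ of the segment is interior to $Q(y)$. Choose $\Delta'\subset\inte Q(y)$ with $m\in\inte\Delta'$. By Step 1, $y\in D_{\Delta'}$, hence $y\in\inte D_{\Delta'}$. Choose $\Delta\subset D_{\Delta'}$ with $y\in\inte\Delta$. By \eqref{eq:defect}, $e_\Delta\in O(e_{\Delta'})$. On the other hand $\Delta'\subset\inte Q(y)\subset U(\Delta,y)$, so \eqref{eq:defect} gives $e_{\Delta'}\in o(e_\Delta)$. This contradicts $e_\Delta>0$.

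\underline{Step 4: conclusion.} Suppose that $Q(y)$ has nonempty interior on a set of positive measure. Then $Q(y)$ contains a fixed open ball for all $y$ in a compact set of positive measure, on which we may assume the claim of Step 3. The members of $\Uc$ that contain this ball form a chain, and those that contain $y$ form a final segment of this chain. So these bodies $Q(y)$ are totally ordered, and Lemma \ref{lem:nested} gives \eqref{eq:reduce}.

Otherwise $|Q(y)|=0$ a.e. For each $n$, the sets $U\in\Uc$ with $|U\cap W|\le1/n$ then cover almost all of $B$. Finitely many of them cover half of $B$, and the maximal ones among these are disjoint. One of them, $U_n$, satisfies $|B\cap U_n|\ge\delta|W\cap U_n|>0$, with $\delta:=|B|/(2|W|)$. A subsequence of $C_n:=W\cap\cl U_n$ converges to a convex set $C$ of volume zero. Apply Lemma \ref{lem:thin} with $B_n:=B\cap U_n$. Since $\zeta(B_n)\subset C_n$ and $\zeta$ is continuous, we have $\zeta(B_\infty)\subset C$. This is \eqref{eq:reduce}.
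\end{proof}

\subsection{Targets without singular continuous part}

\begin{proof}[Proof of Theorem \ref{thm:boundary}]
By \eqref{eq:directed}, it is enough to consider a maximal $\P$. Take $\Gamma$ from Lemma \ref{lem:gamma} with $N=\emptyset$.

\underline{Step 1: a convex function.} Let $F\subset\Gamma$ be finite and nonempty. Consider the finite linear program that maximizes the mass of $\{Y\notin K(X)\}$ over the competitors of the counting measure on $F$. Its value is $0$ by Lemma \ref{lem:gamma} (i). By linear programming duality, there are numbers $\psi_F(y)$ and affine functions $A^x_F$ such that
\[\psi_F(y)-A_F^x(y)\ge\mathbf 1_{y\notin K(x)}\text{ on }X(F)\times Y(F),\qquad\psi_F(y)=A^x_F(y)\text{ on }F.\]
The convex function $g_F:=\max_{x\in X(F)}A_F^x$ equals $\psi_F$ on $Y(F)$.

Take an ultrafilter on the collection of these sets $F$ that contains $\{F:F\supset F_0\}$ for every $F_0$. Let $\F$ be the corresponding ultrapower of $\R$. The families $(g_F)_F$ and $(A^x_F)_F$ define a convex function $g:\R^d\to\F$ and affine functions $A^x\le g$, for $x\in X(\Gamma)$. They satisfy
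\begin{equation}\label{eq:contact}
g=A^x\text{ on }\conv\Gamma_x,\qquad g>A^x\text{ on }Y(\Gamma)\setminus K(x).
\end{equation}

\underline{Step 2: the boundary is not charged.} Let $\Gamma'$ be the set of $(x,y)\in\Gamma$ such that $y\notin I_c(x)$ and $y$ is not an atom of $\nu$. Suppose that $\P[\Gamma']>0$. The analytic set $Y(\Gamma')$ is then charged by the absolutely continuous part of $\nu$, so it has positive Lebesgue measure. Measurable selection and Lusin's theorem give a compact set $B$ with $|B|>0$ and a continuous map $\zeta$ with $(\zeta(y),y)\in\Gamma'$ for all $y\in B$. By Lemma \ref{lem:gamma} (ii) and \eqref{eq:contact}, $g$ is affine on each $[y,\zeta(y)]$.

Take $L$ and $B'$ from Proposition \ref{prop:flat}. As $\lambda_L[B']>0$, some $y\in B'$ is interior to $\conv B'$ relative to $L$. Put $x:=\zeta(y)\in L$. The function $g-A^x$ is nonnegative and affine on a convex neighborhood of $B'$ in $L$, and it vanishes at $y$. So it vanishes on $B'$, and \eqref{eq:contact} gives $B'\subset K(x)$. Thus $K(x)$ contains a neighborhood of $y$ in $L$, and in particular the point $y+\eps(y-x)$ for small $\eps>0$. Since $x\in\ri K(x)$, it follows that $y\in\ri K(x)$. This contradicts $(x,y)\in\Gamma'$.
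\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BGMS} M. Beiglb\"ock, M. Goldstern, G. Maresch, W. Schachermayer. Optimal and better transport plans. \emph{J. Funct. Anal.} 256, 2009.

\bibitem{BHaP} M. Beiglb\"ock, M. Hasenbichler, G. Pammer. Bass martingales need not stretch. arXiv:2611.06758, 2026.

\bibitem{BHP} M. Beiglb\"ock, P. Henry-Labord\`ere, F. Penkner. Model-independent bounds for option prices: a mass transport approach. \emph{Finance Stoch.} 17, 2013.

\bibitem{BJ} M. Beiglb\"ock, N. Juillet. On a problem of optimal transport under marginal martingale constraints. \emph{Ann. Probab.} 44, 2016.

\bibitem{BLS} M. Beiglb\"ock, C. L\'eonard, W. Schachermayer. On the duality theory for the Monge--Kantorovich transport problem. arXiv:1010.5403, 2010.

\bibitem{BNT} M. Beiglb\"ock, M. Nutz, N. Touzi. Complete duality for martingale optimal transport on the line. \emph{Ann. Probab.} 45, 2017.

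\bibitem{BS} M. Beiglb\"ock, W. Schachermayer. Duality for Borel measurable cost functions. \emph{Trans. Amer. Math. Soc.} 363, 2011.

\bibitem{BL} A. V. Bukhvalov, G. Ya. Lozanovskii. On sets closed in measure in spaces of measurable functions. \emph{Trans. Moscow Math. Soc.} 34, 1978.

\bibitem{CD} L. Caravenna, S. Daneri. The disintegration of the Lebesgue measure on the faces of a convex function. \emph{J. Funct. Anal.} 258, 2010.

\bibitem{CLS} C. Che, T. Lim, Y. Sun. Dual attainment in multi-period multi-asset martingale optimal transport and its computation. arXiv:2602.02996, 2026.

\bibitem{DM} H. De March. Quasi-sure duality for multi-dimensional martingale optimal transport. arXiv:1805.01757, 2018.

\bibitem{DT} H. De March, N. Touzi. Irreducible convex paving for decomposition of multidimensional martingale transport plans. \emph{Ann. Probab.} 47, 2019.

\bibitem{Fan} K. Fan. Minimax theorems. \emph{Proc. Nat. Acad. Sci. USA} 39, 1953.

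\bibitem{GHT} A. Galichon, P. Henry-Labord\`ere, N. Touzi. A stochastic control approach to no-arbitrage bounds given marginals, with an application to lookback options. \emph{Ann. Appl. Probab.} 24, 2014.

\bibitem{GKL} N. Ghoussoub, Y.-H. Kim, T. Lim. Structure of optimal martingale transport plans in general dimensions. \emph{Ann. Probab.} 47, 2019.

\bibitem{Kec} A. S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{KL} A. S. Kechris, A. Louveau. \emph{Descriptive Set Theory and the Structure of Sets of Uniqueness}. Cambridge University Press, 1987.

\bibitem{La2} D. G. Larman. A compact set of disjoint line segments in $E^3$ whose end set has positive measure. \emph{Mathematika} 18, 1971.

\bibitem{La1} D. G. Larman. On a conjecture of Klee and Martin for convex bodies. \emph{Proc. London Math. Soc.} 23, 1971.

\bibitem{LS} L. Lov\'asz, M. Simonovits. Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms} 4, 1993.

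\bibitem{Mey} P.-A. Meyer. Limites m\'ediales, d'apr\`es Mokobodzki. \emph{S\'eminaire de Probabilit\'es VII}, Springer, 1973.

\bibitem{Nu} M. Nutz. Superreplication under model uncertainty in discrete time. \emph{Finance Stoch.} 18, 2014.

\bibitem{NWZ} M. Nutz, J. Wiesel, L. Zhao. Limits of semistatic trading strategies. \emph{Math. Finance} 33, 2023.

\bibitem{OS} J. Ob{\l}\'oj, P. Siorpaes. Structure of martingale transports in finite dimensions. arXiv:1702.08433, 2017.

\end{thebibliography}
\end{document}
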